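\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\theoremstyle{plain} \numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb R}
\def\eps{\epsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The loss landscape of overparameterized classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If a neural net with $K$ outputs fits $d$ data points with generic labels, its global minima form a manifold of codimension $Kd$, along which the Hessian of the loss has rank $Kd$. Class labels are not generic. We show that for class labels this description can fail at all the minima near which the low loss volume concentrates. Let $\eps^{c}$ be the order of the volume of the bounded parameters with loss at most $\eps^2$. For deep nets of width $h$ with activations such as tanh, high-dimensional inputs, and every assignment of classes, we determine $c$ up to an absolute constant. With many classes and large width, we prove that $c\sim K\min(d,2h)$. For ReLU nets that can fit the data with two layers to spare, we prove that $K^2\le c<K^2+K$, and that the volume concentrates on minima whose last hidden layer is exactly constant on each class.
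\end{abstract}
\maketitle

\section{Introduction}

A large neural net can usually fit its training data in many ways, and one would like to know what most of these solutions look like. Cooper \cite{cooper} proved that after an arbitrarily small change to the labels, the locus $M$ where the loss $L$ vanishes is a smooth manifold. For $d$ data points and $K$ outputs, both the codimension of $M$ and the rank of the Hessian along $M$ equal $Kd$. This description is now a standard hypothesis in the study of noisy training \cite{lwa} and of Bayesian inference with interpolating models \cite{iic}.

It is natural to expect the small change of labels to be harmless. In classification, however, the labels repeat, and any generic change destroys the repetition. In this paper we leave the labels alone. We measure the landscape by its \emph{effective codimension} $c$, the exponent for which the bounded parameters with $L\le\eps^2$ have volume about $\eps^c$. Generic labels give $c=Kd$. We prove that for class labels, a deep tanh, sigmoid or softplus net of width $h$ has
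$$c\sim K\min(d,2h)$$
when $K$ is large, $h$ is much larger, and the inputs span enough dimensions. This holds for every assignment of classes, and for $d$ up to about $h^2/(2\log_2K)$. So the generic count is right until there are twice as many data points as neurons in a layer, and then $c$ stops growing. The codimension of $M$ remains at least $d$, so for large $d$ the volume is carried by very degenerate minima.

In Section \ref{general}, we define $c$ and the \emph{typical} minima, those near which the volume concentrates. We show that $c$ bounds the rank of the Hessian at a typical minimum, and that a small $c$ forces the function computed there to be constant to high order at most training inputs. The number $c/2$ is Watanabe's learning coefficient \cite{watanabe}, taken for the training loss. Learning coefficients are known for deep linear nets \cite{aoyagi,lr} and for some nets with one hidden layer. The volume estimates we know of for deep nonlinear nets are one-sided, and assume that a small teacher network produces the labels \cite{nw,buzaglo,mw}.

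In Section \ref{construction}, we construct a large set of parameters with small loss. As in \cite{buzaglo}, we constrain only the weights entering a few neurons. The new point is that a few neurons can correct the errors of the rest of the net, so the labels need no teacher. In Section \ref{analytic}, we prove matching lower bounds on $c$ and obtain our main result, Theorem \ref{main}.

In Section \ref{rectified}, we turn to rectified activation functions, which include ReLU and the smooth function smooLU of \cite{cooper}. Here $c$ is about $K^2$, and at every typical minimum the last hidden layer sends each class to a single point. This is the first of the properties called neural collapse in \cite{phd}. It has been derived by treating the last hidden layer as a free variable \cite{mpp}, and from weight decay in particular architectures \cite{jswm,slm}. We derive it from volume alone.

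\subsection{Assumptions}
The net is fully connected, with $\ell$ hidden layers of width $h$. Writing $\bar a=(a,1)$, it computes
$$a_0=x\in\R^p,\qquad a_l=\sigma(W_l\bar a_{l-1})\in\R^h,\qquad f_\theta(x)=W_{\ell+1}\bar a_\ell\in\R^K,$$
where $\theta=(W_1,\dots,W_{\ell+1})\in\R^n$. The inputs $x_1,\dots,x_d$ are distinct. Each label $y_i$ is a standard basis vector of $\R^K$, where $K\ge2$ and every class occurs. We set
$$H(\theta)=(f_\theta(x_i)-y_i)_{i\le d},\qquad L=|H|^2,\qquad M=L^{-1}(0).$$

Parameters range over a closed ball $\Omega$ about the origin. We take it large enough to contain the bounded sets constructed below, so its radius may depend on the data. The positive constants $C$ and $\kappa$, and those in $O(\cdot)$, may depend on the net, the data and $\Omega$, but not on the small parameters $\eps$ and $t$. We write $\sv_j(A)$ for the $j$th largest singular value of $A$.

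\section{Volume of the low loss locus - general case}\label{general}

\subsection{Effective codimension and typical minima}
Suppose that $M$ meets $\Omega$. Let
$$S_\eps=\{\theta\in\Omega: L(\theta)\le\eps^2\},\qquad V(\eps)=\vol S_\eps,$$
and let $\nu_\eps$ be the uniform probability measure on $S_\eps$.

\begin{definition}
The effective codimension is $c=\limsup_{\eps\to0}\log V(\eps)/\log\eps$. A point of $\Omega$ is a typical minimum if it has no neighborhood $U$ with $\nu_\eps(U)\to0$ as $\eps\to0$.
\end{definition}

The typical minima form a closed subset of $M$. By compactness, every neighborhood of this subset has $\nu_\eps$-measure tending to $1$. The same holds as $T\to0$ for the Gibbs measure proportional to $e^{-L/T}$ on $\Omega$, because it is a mixture of the $\nu_\eps$ whose weights concentrate at $\eps=0$. Thus typical minima are the ones seen by a Bayesian posterior as the noise level vanishes. Directly from the definition,
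\begin{equation}\label{local}
\begin{gathered}
\text{if $U$ is a neighborhood of a typical minimum}\\
\text{and $\vol(U\cap S_\eps)=O(\eps^s)$, then $s\le c$.}
\end{gathered}
\end{equation}

\begin{lemma}\label{slices}
Suppose $H$ is $C^2$ near a closed ball $B$. For $N\ge1$ and $0<t\le1$,
$$\vol\{\theta\in B: |H(\theta)|\le\eps,\ \sv_N(DH(\theta))\ge t\}\le C(\eps/t^2)^N.$$
\end{lemma}

\begin{proof}
Cover the set by $O(t^{-n})$ balls of radius $\kappa t$ centered in it, with $\kappa$ so small that $DH$ varies by at most $t/2$ on each. At the center of such a ball, $DH$ expands some $N$-dimensional subspace $E$ by a factor at least $t$. Within the ball, $|H(\theta)-H(\theta')|\ge t|\theta-\theta'|/2$ whenever $\theta-\theta'\in E$. So each slice parallel to $E$ meets $\{|H|\le\eps\}$ in a set of diameter at most $4\eps/t$, and the ball contributes volume at most $C(\eps/t)^Nt^{n-N}$.
\end{proof}

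\begin{proposition}\label{hessian}
If $H$ is $C^2$ near a typical minimum, then the Hessian of $L$ there has at most $c$ nonzero eigenvalues.
\end{proposition}

\begin{proof}
On $M$ the Hessian is $2DH^\top DH$. If its rank is $N$, then $\sv_N(DH)$ is bounded below nearby. Apply Lemma \ref{slices} with $t$ fixed, and then \eqref{local}.
\end{proof}

\subsection{The function computed at a typical minimum}
Let $\sigma$ be real analytic. For $\theta\in M$ the function $f_\theta$ is not constant, so $f_\theta-y_i$ vanishes at $x_i$ to a finite order $\mu_i(\theta)\ge1$. The order exceeds $1$ exactly when the derivative of $f_\theta$ in its input vanishes at $x_i$.

We will use the sublevel set estimate \cite{ccw}: if $|g^{(k)}|\ge\kappa$ on an interval $I$, where $k\ge1$, then
\begin{equation}\label{sublevel}
\vol\{s\in I:|g(s)|\le\eps\}\le C_k(\eps/\kappa)^{1/k}.
\end{equation}

\begin{theorem}\label{plateau}
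Let $\sigma$ be real analytic, and fix the labels. For almost every $X=(x_1,\dots,x_d)$, the locus $M$ has dimension at most $n-d$, and every typical minimum $\theta$ satisfies
$$\sum_{i=1}^d\frac1{\mu_i(\theta)}\le c.$$
\end{theorem}

\begin{proof}
Consider the analytic set of pairs $(\theta,X)$ with $f_\theta(x_i)=y_i$ for all $i$. Each nonempty fiber over $\theta$ is a product of $d$ proper analytic subsets of $\R^p$. So the set is a countable union of manifolds of dimension at most $n+d(p-1)$. Sard's theorem, applied to their projections to $X$, gives the first claim.

Next choose rational closed boxes $U\subset\R^n$ and $Q_i\subset\R^p$, and integers $\mu_i\ge1$. Suppose that for each $i$, the $\mu_i$th derivative of some coordinate of $f_\theta(x)$, in some fixed direction of $\R^p$, has no zero on $U\times Q_i$. By \eqref{sublevel} on lines in that direction,
$$\vol\{x\in Q_i:|f_\theta(x)-y_i|\le\eps\}\le C\eps^{1/\mu_i}\qquad\text{for all }\theta\in U.$$
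Put $s=\sum1/\mu_i$ and $Q=\prod Q_i$. Fubini's theorem gives $\int_Q\vol(U\cap S_\eps)\,dX\le C\eps^s$. Hence
$$\sum_{j\ge1}j^{-2}\,2^{js}\vol(U\cap S_{2^{-j}})<\infty$$
for almost every $X\in Q$. For such $X$ we have $\vol(U\cap S_\eps)=O(\eps^{s'})$ for all $s'<s$.

There are countably many choices of boxes and integers, and we discard the null set belonging to each. For any remaining $X$ and any $\theta\in M$, continuity provides a choice with $X\in Q$, with $\theta$ interior to $U$, and with $\mu_i=\mu_i(\theta)$. The second claim follows from \eqref{local}.
\end{proof}

\section{Deep neural nets can correct their own errors}\label{construction}

The results so far say little unless $c$ is smaller than $d$. In this section we show that for class labels it can be far smaller. Throughout the section, $\sigma$ is real analytic and not a polynomial.

\subsection{Fitting values and derivatives}
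The derivatives of $\sigma$ have countably many zeros in all, so we may fix $\beta$ with $\sigma^{(j)}(\beta)\ne0$ for every $j\ge0$. The following device is classical, see \cite{pinkus}.

\begin{lemma}\label{poly}
Let $g$ be $\sigma$ or $\sigma'$, and let $\alpha_1,\dots,\alpha_N$ be distinct real numbers. Every polynomial in $s$ of degree less than $N$ is the limit as $\tau\to0$, locally uniformly with all derivatives, of linear combinations of the functions $g(\beta+\alpha_m\tau s)$.
\end{lemma}

\begin{proof}
Given $0\le e<N$, solve the Vandermonde system $\sum_m\gamma_m\alpha_m^j=\delta_{je}$ for $0\le j<N$. Then $\sum_m\gamma_mg(\beta+\alpha_m\tau s)=g^{(e)}(\beta)(\tau s)^e/e!+O(\tau^N)$, and we divide by $\tau^e$.
\end{proof}

By Hermite interpolation, the derivatives of orders $0,\dots,k-1$ of a polynomial of degree less than $Nk$ can be prescribed at $N$ given points. Surjectivity of a linear map is an open condition. So for small $\tau\neq0$ the same is true of the functions
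\begin{equation}\label{hermite}
\sum_{m=1}^{Nk}\gamma_m\,\sigma(\beta+m\tau s).
\end{equation}

We also need to fit the data at a point where the Jacobian has full rank. For generic inputs this follows from the work of Madden \cite{madden}. We give an argument for all distinct inputs. Its doubling step comes from \cite{belm,mt}.

\begin{lemma}\label{fit}
Consider a net with at least two hidden layers of width $h$ and with $q$ outputs, and let $d\le h\lfloor h/2q\rfloor$. For any $u_1,\dots,u_d\in\R^q$, there is a parameter at which the net sends each $x_i$ to $u_i$, and at which the map from the parameters to these $qd$ values is a submersion.
\end{lemma}

\begin{proof}
Begin with two hidden layers, and let $m=\lfloor h/2q\rfloor$. Choose a linear function $s$ on $\R^p$ that separates the inputs, and let the first layer compute $\sigma(\beta+j\tau s)$ for $1\le j\le h$. The bias supplies the term $j=0$. By Lemma \ref{poly}, there are affine functions $Q_0,\dots,Q_h$ of the first layer that tend to $1,s,\dots,s^h$ as $\tau\to0$. The products $Q_eQ_h^j$ with $0\le e<h$ and $0\le j<m$ tend to all the monomials of degree less than $hm$. Since $d\le hm$, we can fix $\tau$ so that their vectors of values on the inputs span $\R^d$.

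Let $G(w)\in\R^d$ be the sum of the outputs of $m$ second layer neurons with incoming weights $w$. Let $w_0$ give the $j$th neuron the preactivation $\beta+j\tau'Q_h$. The image of $DG(w_0)$ contains the vectors of values of $\sigma'(\beta+j\tau'Q_h)Q_e$. By Lemma \ref{poly}, these span $\R^d$ when $\tau'$ is small.

Given $u\in\R^d$ and a small $\delta>0$, we can therefore solve $G(w)=G(w_0)+\delta u$ at a point where $G$ is still a submersion. With $m$ further neurons the net computes $(G(w)-G(w_0))/\delta=u$. We use a separate group of $2m$ neurons for each output.

To add a hidden layer, first fit targets $u'$ near $\beta$ with $\sigma(u')=\sigma(\beta)+\delta u$ and $\sigma'(u')\ne0$. Then pass each output through one more neuron, subtract $\sigma(\beta)$, and divide by $\delta$.
\end{proof}

\subsection{An upper bound on $c$}
Let $b=\lceil\log_2K\rceil$ be the number of bits needed to name a class.

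\begin{proposition}\label{upper}
Suppose $h\ge K$ and $d\le h\lfloor h/2b\rfloor$. Let $1\le r\le\ell-3$, and let $k_1,\dots,k_r$ be positive integers with $2bk_j\le h$. Put $P_0=1$ and $P_j=k_1\cdots k_j$. Then for every assignment of classes,
$$c\le(h+1)\Big(2K+2b\sum_{j=1}^r\frac{k_j}{P_{j-1}}\Big)+\frac{bd}{P_r}.$$
\end{proposition}

{\bf Heuristic:}
The lower layers compute the bits of the class only roughly. A function that is flat to order $k$ at $0$ and $1$ turns an error $\eps^{1/k}$ in a bit into an error $\eps$, much like the restoring organ of von Neumann \cite{vn}. Building that function constrains a number of weights independent of $d$, and it divides the cost of every data point by $k$. It also divides the cost of any such function placed below it.

\begin{proof}
Number the classes $0,\dots,K-1$. Let $u_i\in\{0,1\}^b$ be the binary digits of the class of $x_i$, and let $\iota:\R^b\to\R$ be the linear map that turns digits into a number. By \eqref{hermite}, for $1\le j\le r$ there are functions
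$$\psi_j(s)=\sum_{m=1}^{2k_j}\gamma_{jm}\,\sigma(\beta+m\tau_js)$$
with $\psi_j(s)=O(|s|^{k_j})$ and $\psi_j(1+s)=1+O(|s|^{k_j})$. There is also a function $\psi_0(s)=\sum_{m=1}^K\gamma_{0m}\sigma(\beta+m\tau_0s)$, with coefficients in $\R^K$, such that $\psi_0(\iota(u_i))=y_i$. All $\tau_j$ are nonzero.

We first choose coordinates on $\R^n$. For $1\le j\le r$, call $2bk_j$ of the neurons in layer $\ell-j$ \emph{active}, and index them by pairs $(e,m)$ with $e\le b$ and $m\le2k_j$. Call the first $K$ neurons of layer $\ell$ active as well. Define signals
$$\phi_j=R_j\bar a_{\ell-j-1}\in\R^b,\qquad 0\le j\le r.$$
The matrix $R_r$ is a variable. For $1\le j\le r$, the matrix $R_{j-1}$ is constant. Its $e$th row has the entry $\gamma_{jm}$ at neuron $(e,m)$ of layer $\ell-j$, and zeros elsewhere.

Write the preactivations of the active neurons, and the output, as
\begin{align*}
&\beta+m\tau_j\phi_{j,e}+\zeta\cdot\bar a_{\ell-j-1}&&\text{for neuron $(e,m)$ of layer $\ell-j$},\\
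&\beta+m\tau_0\,\iota(\phi_0)+\zeta\cdot\bar a_{\ell-1}&&\text{for neuron $m$ of layer $\ell$},\\
&\textstyle\sum_m(\gamma_{0m})_k\,a_{\ell,m}+\zeta\cdot\bar a_\ell&&\text{for output $k$}.
\end{align*}
Each neuron and each output has its own error vector $\zeta\in\R^{h+1}$. For the neurons $(e,1)$ of layer $\ell-r$ we set $\zeta=0$, and let their weights determine $R_r$. The first $\ell-r-1$ weight matrices, $R_r$, the error vectors, and the incoming weights of the inactive neurons in layers $\ell-r,\dots,\ell$ then form an affine coordinate system on $\R^n$.

Put $\eps_j=\eps^{1/P_j}$, and impose four conditions.
\begin{enumerate}
\item $|\phi_r(x_i)-u_i|\le\eps_r$ for all $i$, with $(W_1,\dots,W_{\ell-r-1},R_r)$ in a fixed bounded neighborhood of the point given by Lemma \ref{fit}.
\item The error vectors of layer $\ell-j$ have norm at most $\eps_{j-1}$, for $1\le j\le r$.
\item The error vectors of layer $\ell$ and of the output have norm at most $\eps$.
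\item The incoming weights of each inactive neuron have norm at most $1$.
\end{enumerate}
By the submersion property in Lemma \ref{fit}, for small $\eps$ this set has volume at least
$$\kappa\,\eps_r^{bd}\,\eps^{2K(h+1)}\prod_{j=1}^r\eps_{j-1}^{2bk_j(h+1)}.$$
The total exponent of $\eps$ is the bound in the statement.

It remains to check that $L=O(\eps^2)$ on the set. All activations are bounded there. If $\phi_j(x_i)=u_i+O(\eps_j)$, then, applying $\psi_j$ to each coordinate,
$$\phi_{j-1}(x_i)=\psi_j(\phi_j(x_i))+O(\eps_{j-1})=u_i+O(\eps_j^{k_j})+O(\eps_{j-1})=u_i+O(\eps_{j-1}).$$
By downward induction $\phi_0(x_i)=u_i+O(\eps)$. Hence $f_\theta(x_i)=\psi_0(\iota(u_i))+O(\eps)=y_i+O(\eps)$.
\end{proof}

\begin{remark}
Take $d=50000$, $K=10$, and six hidden layers of width $640$, so that $n$ exceeds two million. With generic labels the Hessian has rank $500000$ on $M$. With class labels, the choice $(k_1,k_2,k_3)=(2,2,4)$ bounds its rank at every typical minimum by $45832$.
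\end{remark}

\section{Volume of the low loss locus - analytic case}\label{analytic}

\subsection{The effective codimension}
\begin{definition}
We call $\sigma$ admissible if it is real analytic and not a polynomial, $\sigma'>0$ everywhere, and $\sigma''$ and $\sigma'''$ have no common zero.
\end{definition}

The functions tanh, sigmoid, softplus, arctan and erf are admissible.

\begin{theorem}\label{main}
Let $\sigma$ be admissible and $b=\lceil\log_2K\rceil$. Suppose
$$h\ge4K,\qquad \ell\ge5+\log_2\log_2h,\qquad d\le h\lfloor h/2b\rfloor,$$
and suppose that $\min(d,2h)$ of the inputs are affinely independent. Then the following hold for every assignment of classes.
\begin{enumerate}
\item[(a)] $c\le(2K+12b)(h+1)$. If $d\le2h$, then also $c\le Kd$.
\item[(b)] $c\ge K\min(d,h-K)$. If $d\le h-K$, then every weak limit of $\nu_\eps$ as $\eps\to0$ is carried by the minima at which the Hessian has rank $Kd$.
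\item[(c)] $c\ge\big(1-60(\ell^3K/h)^{1/7}\big)(K-1)\min(d,2h)$.
\end{enumerate}
In particular, $c/(K\min(d,2h))$ lies between two positive absolute constants, and it tends to $1$ as $K\to\infty$ and $\ell^3K/h\to0$.
\end{theorem}

\begin{remark}
Part (a) holds for all distinct inputs and all analytic nonpolynomial $\sigma$, including GELU and SiLU. So does the next corollary.
\end{remark}

Recall that $L$ is \emph{Morse--Bott} at $\theta\in M$ if $M$ is a manifold near $\theta$ whose codimension equals the rank of the Hessian. For $C^2$ functions this is equivalent to a local Polyak--\L ojasiewicz inequality \cite{rb}.

\begin{corollary}\label{typical}
In the setting of Theorem \ref{main}, put $c_0=(2K+12b)(h+1)$. The Hessian at every typical minimum has rank at most $c_0$. For almost every choice of inputs, every typical minimum has $\mu_i\le k$ for at most $kc_0$ indices $i$, for each $k\ge1$. If moreover $d>c_0$, then $L$ is not Morse--Bott at any typical minimum.
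\end{corollary}

\begin{proof}
Combine part (a) with Proposition \ref{hessian} and Theorem \ref{plateau}. At a Morse--Bott point the rank would be the local codimension of $M$, which is at least $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $k_1=k_2=2$, and let $k_j=2^{3-j}P_{j-1}$ for $j\ge3$. By induction, $\log_2P_j=2^{j-2}+j-1$ for $j\ge2$, and
$$\sum_{j\ge1}\frac{k_j}{P_{j-1}}=2+1+1+\frac12+\frac14+\dots=5.$$
Put $D=d/(2h+2)\le h/4b$, and let $r\ge1$ be the least index with $P_r\ge D$. The assumption on $\ell$ gives $P_{\ell-3}\ge h$, so $r\le\ell-3$. We have $2bk_1\le4K\le h$, and $k_j\le P_{j-1}<D$ for $2\le j\le r$. So Proposition \ref{upper} applies, and gives
$$c\le(h+1)(2K+10b)+2b(h+1).$$

If $d\le2h$, then Lemma \ref{fit} with $q=K$ provides a point of $M$ at which $H$ is a submersion. Hence $V(\eps)\ge\kappa\eps^{Kd}$.
\end{proof}

\subsection{The cost of the output layer}
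For the lower bounds we must show that the hidden layers are rarely close to degenerate. Call a random vector $X\in\R^w$ \emph{$(A,\alpha)$-spread} if
$$\Pr(|\xi\cdot X-u|\le t)\le At^\alpha$$
for all unit vectors $\xi$, all $u\in\R$ and all $t>0$.

\begin{lemma}\label{spread}
Let $X\in\R^{wg}$ consist of $g$ independent $(A,\alpha)$-spread blocks of size $w$.
\begin{enumerate}
\item[(i)] If a subspace $F$ has codimension at least $s\ge1$, then
$$\Pr(\dist(X,F)\le t)\le\big(A(\sqrt g\,t)^\alpha\big)^{\lceil s/w\rceil}.$$
\item[(ii)] Let $B$ have $m\le wg$ independent rows of this kind. For $t\le1$, the probability that at least $N$ of its $m$ singular values are at most $t$ is $O(t^{\alpha N^2/2w})$, with a constant depending only on $A,\alpha,w,g$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $e=1,\dots,\lceil s/w\rceil$ in turn, choose a unit vector $\xi_e\in F^\perp$ that vanishes on the blocks $j_1,\dots,j_{e-1}$. This is possible because $w(e-1)<s$. Let $j_e$ be a block on which $\xi_e$ has norm at least $g^{-1/2}$. If $\dist(X,F)\le t$, then $|\xi_e\cdot X|\le t$ for every $e$. Block $j_e$ does not enter the inequalities after the $e$th. Integrating out the blocks $j_1,j_2,\dots$ in this order gives (i).

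In (ii), there is an $N$-dimensional space of $\xi\in\R^m$ with $|\xi^\top B|\le t|\xi|$. Make the same selection in this space, with blocks of size one. It gives distinct indices $i_1,\dots,i_N$ such that row $i_s$ is within $\sqrt m\,t$ of the span of the rows other than $i_1,\dots,i_s$. That span has codimension at least $s$. For each of the finitely many sequences of indices, integrate out the rows $i_1,i_2,\dots$ in order, using (i). The exponent of $t$ is at least $\alpha(1+\dots+N)/w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Let $m=\min(d,h-K)$, and suppose that $x_1,\dots,x_m$ are affinely independent. Let $\rho_{l,i}$ be the distance from $\bar a_l(x_i)$ to the span of the $\bar a_l(x_j)$ with $j<i$, and put $\Delta_l=\prod_{i\le m}\rho_{l,i}$. Then $\Delta_0>0$. We claim that $\Delta_\ell^{-K}$ is integrable over the hidden weights occurring in $\Omega$.

On $\Omega$ the preactivations of the inputs lie in a compact interval. After changing $\sigma$ outside this interval, we may assume $\sigma'\ge\kappa$ on $\R$. It now suffices to prove integrability for independent standard Gaussian weights.

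Condition on the layers below $l$, and on the preactivations of $x_1,\dots,x_{i-1}$ in layer $l$. The preactivations of $x_i$ in layer $l$ are then independent Gaussians with standard deviation $\rho_{l-1,i}$. So the coordinates of $a_l(x_i)$ are independent and $(C/\rho_{l-1,i},1)$-spread. Also, $\rho_{l,i}$ is at least the distance from $a_l(x_i)$ to the span of the earlier $a_l(x_j)$, a subspace of codimension at least $K+1$. Lemma \ref{spread}(i) gives the conditional bound
$$\Pr(\rho_{l,i}\le t\rho_{l-1,i})\le Ct^{K+1}.$$
Hence the conditional expectation of $\rho_{l,i}^{-K}$ is at most $C\rho_{l-1,i}^{-K}$. Using this for $i=m,m-1,\dots,1$, we obtain $\mathbb E\,\Delta_l^{-K}\le C\,\mathbb E\,\Delta_{l-1}^{-K}$. This proves the claim.

For fixed hidden weights, the bounded output matrices that fit the first $m$ points to within $\eps$ have volume at most $C\eps^{Km}\Delta_\ell^{-K}$. Therefore $V(\eps)\le C\eps^{Km}$.

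If $m=d$, the proof of (a) also gives $V(\eps)\ge\kappa\eps^{Kd}$. So $\nu_\eps(\Delta_\ell<t)$ is at most a constant times the integral of $\Delta_\ell^{-K}$ over $\{\Delta_\ell<t\}$, uniformly in small $\eps$. This integral tends to $0$ with $t$. Thus every weak limit is carried by $M\cap\{\Delta_\ell>0\}$. On that set the derivative of $H$ in the output layer already has rank $Kd$.
\end{proof}

\subsection{The cost of the last two layers}
Part (b) uses only the output layer, and so accounts for half of the limiting value $2Kh$. The other half comes from the last hidden layer. Here the nonlinearity of $\sigma$ is needed, since in a linear net the two layers impose overlapping constraints.

\begin{proof}[Proof of Theorem \ref{main}(c)]
Put $\eta=12(\ell^3K/h)^{1/7}$. We may assume $\eta\le1/5$, and by (b) we may assume $d\ge h/2$. Let
$$m=\min(d,2h-2),\qquad N=\lceil\eta h\rceil,\qquad J=\lfloor\eta^2h/96\ell\rfloor.$$
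Since $\eta^7h=12^7\ell^3K$, we have $\eta h\ge6$ and $J\ge\eta^2h/192\ell$. In particular,
\begin{equation}\label{count}
m-N\ge\min(d,2h)-\eta h-3\ge(1-3\eta)\min(d,2h).
\end{equation}

Suppose $x_1,\dots,x_m$ are affinely independent, and let $Z_l\in\R^{h\times m}$ be the matrix of their preactivations in layer $l$. On $\Omega$, all the $Z_l$ lie in a fixed cube. For $Z=(z_{ji})$ and $k\le h$, let $B_k(Z)$ be the $m\times2(h-1)$ matrix whose $i$th row consists of the blocks
$$\big(\sigma'(z_{ki})\,z_{ji},\ \sigma(z_{ji})\big),\qquad j\ne k.$$
Let $E_t$ be the set of $Z$ in the cube with $\sv_{m-N}(B_k(Z))\le t$ for some $k$.

{\it Step 1: outside $E_t$, the Jacobian has many large singular values.}
Let $v_1,\dots,v_h$ be the columns of $W_{\ell+1}$ other than the bias. At a point of $M$ their span contains all differences of labels, so it has dimension at least $K-1$. By compactness, for small $\eps$ every $\theta\in S_\eps$ has a set $I$ of $K-1$ indices such that the matrix $(v_k)_{k\in I}$ has least singular value at least $\kappa$.

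For $k\in I$ and $\xi_k=(\alpha_j,\alpha_j')_{j\ne k}$, consider the following tangent vector at $\theta$. For each $j\ne k$, add $\alpha_j$ times row $j$ of $W_\ell$ to row $k$, and add $\alpha_j'v_k$ to $v_j$. The derivative of $f_\theta(x_i)$ in this direction is $(B_k(Z_\ell)\xi_k)_i\,v_k$. Summing over $k$, we see that the map
$$(\xi_k)_{k\in I}\longmapsto\Big(\sum_{k\in I}(B_k(Z_\ell)\xi_k)_i\,v_k\Big)_{i\le m}$$
is the composite of $DH$ with linear maps of bounded norm. If $Z_\ell\notin E_t$, it follows that $\sv_{(K-1)(m-N)}(DH)\ge\kappa t$. Lemma \ref{slices} now gives
\begin{equation}\label{split}
V(\eps)\le C(\eps/t^2)^{(K-1)(m-N)}+\vol\{\theta\in\Omega:Z_\ell\in E_t\}.
\end{equation}

{\it Step 2: $E_t$ is small.}
Let $(\alpha,\alpha')$ be a unit vector, let $\gamma$ range over a compact subset of $(0,\infty)$, and put $g(z)=\alpha\gamma z+\alpha'\sigma(z)$. If $g''$ and $g'''$ vanish at the same point, then $\alpha'=0$ and $g'\ne0$. By compactness, any bounded interval splits into a bounded number of pieces, on each of which one of $|g'|,|g''|,|g'''|$ is at least $\kappa$.

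Now take $Z$ uniform in a cube, and condition on its $k$th row. By \eqref{sublevel}, the blocks of $B_k(Z)$ are independent and $(C,1/3)$-spread. Lemma \ref{spread}(ii) gives $\vol E_t\le Ct^{N^2/12}$. The singular values of $B_k(Z)$ are Lipschitz in $Z$, so the same bound holds for the $t$-neighborhood of $E_t$. Hence $E_t$ is covered by $Ct^{N^2/12-hm}$ balls of radius $t$.

{\it Step 3: few parameters lead to $E_t$.}
For $2\le l\le\ell$, call $W_l$ \emph{tame} if its $h\times h$ weight block has fewer than $J$ singular values that are at most $t^{J/h}$. By Lemma \ref{spread}(ii) with $w=\alpha=1$, the parameters with some $W_l$ not tame have volume $O(t^{J^3/2h})$.

Fix tame $W_2,\dots,W_\ell$. Within a bounded set, the preimage of a ball of radius $t$ under $a\mapsto W_l\bar a$ lies in a box with fewer than $J$ sides of length $O(1)$ and all other sides of length $O(t^{1-J/h})$. This box is covered by $Ct^{-2J}$ balls of radius $t$. Moreover, $\sigma$ is bi-Lipschitz on bounded intervals. We apply these facts to each of the $m\le2h$ columns in each layer. It follows that the matrices $Z_1$ for which $Z_\ell\in E_t$ have volume
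$$O(t^{N^2/12-4Jh\ell})=O(t^{\eta^2h^2/24}).$$
By affine independence, $W_1\mapsto Z_1$ is a fixed surjective linear map. So the corresponding bounded $W_1$ obey the same bound.

Altogether, the last term of \eqref{split} is $O(t^\Gamma)$, where
$$\Gamma=\min\Big(\frac{\eta^2h^2}{24},\frac{J^3}{2h}\Big)\ge\frac{\eta^6h^2}{2\cdot192^3\,\ell^3}.$$
Take $t=\eps^\eta$. Since $12^7>4\cdot192^3$, we have $\eta\Gamma\ge2Kh$, so the first term of \eqref{split} dominates. By \eqref{count},
$$c\ge(1-2\eta)(K-1)(m-N)\ge(1-5\eta)(K-1)\min(d,2h).\qedhere$$
\end{proof}

\section{Volume of the low loss locus - rectified case}\label{rectified}

In this section $\sigma$ is \emph{rectified}, by which we mean that it is locally Lipschitz, zero on $(-\infty,0]$, and positive on $(0,\infty)$. A neuron can now be switched off by an open condition on its weights, at no cost in the exponent $c$. This was used for teacher networks in \cite{nw}. We call a parameter \emph{collapsed} if $a_\ell(x_i)=a_\ell(x_j)$ whenever $y_i=y_j$.

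\begin{theorem}\label{collapse}
Let $\sigma$ be rectified, $h\ge K$, and $2\le r\le K$. Suppose that some net of width $h$ with at most $\ell-r$ hidden layers fits the data exactly. Then
$$K^2\le c\le K^2+K-r,$$
and every typical minimum is collapsed. If $H$ is $C^2$ near a typical minimum, then the rank of the Hessian there also lies between $K^2$ and $K^2+K-r$.
\end{theorem}

\begin{remark}
With $r=2$, the hypothesis holds for every data set if $\ell\ge3$ and $h\ge d$, since the construction in \cite[Lemma 3.3]{cooper} gives a hidden layer of rank $d$. For ReLU and $\ell\ge4$, a width of order $\sqrt{Kd}$ is enough \cite{ysj}.
\end{remark}

\begin{proof}
Number the classes $1,\dots,K$. Say that a layer \emph{separates} if, for each class, some affine function of that layer is positive on the class and negative on all other inputs. The last hidden layer of a net that fits the data separates.

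Given a separating layer and a class $j$, build the next layer as follows. For each class $k\ne j$, give neuron $k$ a preactivation that is positive on class $k$ and negative on the other inputs. Make all remaining preactivations negative on every input. The new layer sends class $j$ to $0$, and sends each other class $k$ to positive multiples of the $k$th basis vector. It therefore separates again. Repeating this step if necessary, we may assume that layer $\ell-r$ separates.

Now perform the step for $j=1,\dots,r-1$. In layer $\ell-1$, each of the classes $1,\dots,r-1$ is a single point, and class $r-1$ is at $0$. Write $g=a_{\ell-1}$. In layer $\ell$, for each class $k\ne r$, give neuron $k$ the preactivation
$$1-\Lambda\sum_{k'\ne k}g_{k'},$$
and make all other preactivations negative. For large $\Lambda$, the displayed preactivation is $1$ on the classes $k$ and $r-1$, and negative on the others. So layer $\ell$ sends class $r$ to $0$, and the other classes to $K-1$ linearly independent points.

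All the signs used here are strict, so they persist in a neighborhood of these hidden weights. Throughout that neighborhood, $a_\ell$ is constant on each of the classes $1,\dots,r$. On a class $k>r$, only neuron $k$ is on in layers $\ell-1$ and $\ell$. Let $\omega_k$ be the weight joining these two neurons, which is $0$ at the point just constructed. Then $a_\ell$ varies by $O(|\omega_k|)$ on class $k$.

Require $|\omega_k|\le\eps$ for $k>r$, and pick one input from each class. Their $K$ vectors $\bar a_\ell$ are uniformly linearly independent on a small enough neighborhood. So the bounded output matrices that fit them to within $\eps$ have volume at least $\kappa\eps^{K^2}$. These matrices fit all the data to within $O(\eps)$. Hence $V(C\eps)\ge\kappa\eps^{K^2+K-r}$, which is the upper bound on $c$.

Next let $\theta$ be any point of $M\cap\Omega$. Let $A$ and $Y$ be the matrices with columns $\bar a_\ell(x_i)$ and $y_i$, and let $\rho$ be the rank of $A$. Since $W_{\ell+1}A=Y$, we have $\rho\ge K$. Some $\rho$ columns of $A$ stay uniformly independent on a neighborhood $U$ of $\theta$. Integrating over the output layer first gives
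$$\vol(U\cap S_\eps)=O(\eps^{K\rho}).$$
By compactness, $c\ge K^2$.

If $\theta$ is typical, then \eqref{local} gives $K\rho\le c<K(K+1)$, so $\rho=K$. The row space of $A$ then equals that of $Y$, which consists of the vectors constant on each class. Thus $\theta$ is collapsed. Finally, the derivative of $H$ in the output layer has rank $K^2$, and Proposition \ref{hessian} bounds the rank of the Hessian by $c$.
\end{proof}

\section{Discussion}
Changing the labels by a vector of norm $\delta$ changes $\sqrt L$ by at most $\delta$. So the perturbation in \cite{cooper} has little effect on the sublevel sets until the loss is of order $\delta^2$. For exact class labels, Theorem \ref{main} shows that the smooth description governs the volume when the width exceeds $d+K$, and fails once $d$ is a large multiple of the width. In the second range the net can still have far more parameters than constraints.

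Our results agree qualitatively with several experiments. The Hessians of trained classifiers have a small group of large eigenvalues, whose size is tied to the number of classes \cite{sagun}. Papyan \cite{papyan} identifies a structure of about $K^2$ such eigenvalues, and $K^2$ is the rank in Theorem \ref{collapse} when $r=K$. That theorem also gives the collapse within classes observed in \cite{phd}, though it says nothing about the simplex formed by the class means.

Volume exponents have been proposed as measures of the complexity of a trained net \cite{llc}. Theorem \ref{main} marks a limit of this idea for the global exponent of the training loss. To leading order, that exponent is the same for meaningful classes and for classes assigned at random.

All our statements concern volume in the limit $\eps\to0$. We have not estimated how small $\eps$ must be, and we do not claim that gradient descent without noise finds a typical minimum. For analytic activations, we also do not know the leading constant in $c$ when $K$ is fixed, or the order of $c$ when the depth stays bounded and $d/h$ grows.

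\end{document}
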